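# Active Learning of GLAV Schema Mappings from Certain Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A schema mapping determines which answers to a target query are certain, given a source database. Ten Cate, Kolaitis, Qian, and Tan showed how to recover a GAV mapping from a black box and data examples. They left open the learnability of LAV mappings, of GLAV mappings, and of mappings with target constraints under conjunctive-query equivalence. We study these questions for a black box that computes certain answers.

If the black box accepts conjunctive queries with selections of the form "$z$ IN list", then all GLAV mappings are exactly learnable in deterministic polynomial time with the help of equivalence queries. No bound on arity, exported variables, or treewidth is needed. For each fixed target schema, the result extends to mappings with unknown target inclusion dependencies, up to conjunctive-query equivalence. The selections are essential: with plain conjunctive queries or their unions, every deterministic learner using GLAV hypotheses needs time $2^{\Omega(\sqrt n)}$ on mappings of size $n$. This bound is unconditional and holds over fixed schemas. Our algorithm also learns GLAV mappings with polynomially many labeling and equivalence queries. That version uses an NP oracle, and its running time also depends polynomially on the length of the labels.

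**Keywords:** GLAV schema mappings, exact learning, certain answers, inclusion dependencies

## 1 INTRODUCTION

In data exchange, a schema mapping is used to build a target database from a source database. In data integration, it is used to answer target queries, often without building the target at all. The standard language for both tasks is that of GLAV constraints, which assert that one conjunctive query over the source is contained in another over the target. GAV constraints have a single target atom and no existential quantifiers, so they cannot invent values. LAV constraints have a single source atom.

Ten Cate, Kolaitis, Qian, and Tan [8] considered the problem of recovering a mapping from an implementation whose specification is hidden. Their algorithm GAVLearn builds on the exact learning algorithm of [6]. It uses the implementation as a *labeling oracle*, which returns a universal solution for a given source instance. Their concluding section asks about LAV and GLAV mappings, and about target constraints under conjunctive-query equivalence.

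Beyond GAV, labels become unwieldy. Even over fixed schemas, the smallest universal solution can be exponentially large in the size of a GLAV mapping. With target inclusion dependencies, a finite one need not exist. What an implementation can still do is report certain answers. We therefore let the learner supply a source instance and a Boolean target query, and receive one bit. A *plain query* is a conjunctive query with constants. A *list query* may also restrict variables to explicit lists of constants, as the SQL predicate IN does.

We prove the following results.

1. GLAV mappings are exactly learnable in deterministic polynomial time with list queries and equivalence queries, even when the schemas are not fixed (Theorem 7).
2. For every fixed target schema, so are GLAV mappings with unknown, possibly cyclic, target inclusion dependencies, up to conjunctive-query equivalence (Theorem 7).
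3. GLAV mappings are exactly learnable with polynomially many labeling and equivalence queries, whichever universal solutions are returned. Given an NP oracle, the time is polynomial in the sizes of the mapping, the counterexamples, and the labels (Corollary 10).
4. If list queries are replaced by unions of plain queries, every deterministic learner with GLAV hypotheses must write $2^{\Omega(\sqrt n)}$ symbols, already over fixed schemas (Theorem 12).

A list query merely abbreviates a union of plain queries, and plain queries already determine a GLAV mapping. Results 1 and 4 show that the succinctness of this abbreviation decides whether efficient learning is possible.

The reason is as follows. Two instances of one hidden GAV constraint are generalized by a direct product. For GLAV constraints, the left-hand sides must be multiplied, while the right-hand sides must be glued together. There are exponentially many ways to attach the glued right-hand side to the product. Lists allow a correct attachment to be found one position at a time. Without them, it can be hidden.

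## 2 PRELIMINARIES AND EARLIER WORK

**Schemas and Instances.** We have a source schema $\mathbf S$ and a target schema $\mathbf T$, with relations of positive arity. A *term* is a constant or a variable. Variables in a target instance are also called *nulls*. A source instance $I$ is a finite set of facts over constants, and $\mathrm{adom}(I)$ is the set of its constants. A *homomorphism* between source instances is any map on constants that preserves facts. The direct product $I_1\times I_2$ has projections $\mathrm{pr}_1,\mathrm{pr}_2$, and two homomorphisms $g_t:K\to I_t$ combine into $(g_1,g_2):K\to I_1\times I_2$.

A map on constants acts on target atoms by leaving variables unchanged. A *match* of a set $B$ of target atoms in another such set $J$ is a map on terms that fixes all constants and sends atoms of $B$ to atoms of $J$. A variable is *shared* if it occurs in at least two atoms of $B$. The *blocks* of $B$ are its connected components, where two atoms are adjacent if they have a variable in common.

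**Schema Mappings.** A GLAV constraint is a sentence $\forall\mathbf x(\varphi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y))$, where $\varphi$ and $\psi$ are nonempty conjunctions of source atoms and target atoms, respectively, and all of $\mathbf x$ occurs in $\varphi$. Treating $\mathbf x$ as constants, we write it as a pair $(K,B)$. The *body* $K$ is a source instance, and the *head* $B$ is a set of target atoms with constants from $\mathrm{adom}(K)$.

An *inclusion dependency* is a sentence of the same form with one target atom on each side, neither of which repeats a variable. A *mapping* is a pair $\mathcal M=(\Sigma,\Gamma)$ of finite sets of GLAV constraints and inclusion dependencies. It is a *GLAV mapping* if $\Gamma=\emptyset$. Size is the number of symbol occurrences. A *solution* for $I$ is a possibly infinite target instance $J$ with $(I,J)\models\Sigma\cup\Gamma$. It is *universal* if it has a match in every solution.

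**The Chase.** Given $\Gamma$ and a head $B$, build a forest with one root for each atom of $B$. Each node receives one child for each dependency in $\Gamma$ that applies to its atom. The child carries the required atom, with fresh variables in the existential positions. Write $B^\infty$ for this forest and for its set of atoms. If $\Gamma=\emptyset$, then $B^\infty=B$. Every match of $B$ in an instance satisfying $\Gamma$ extends to $B^\infty$.

A *trigger* on $I$ is a constraint $(K,B)\in\Sigma$ together with a homomorphism $g:K\to I$. The instance $\mathrm{chase}_{\mathcal M}(I)$ consists of one copy of the forest $g(B^\infty)$ for each trigger, and different copies have disjoint nulls. Since inclusion dependencies do not repeat variables, the subtree at a node carrying $\alpha$ is a copy of $\{\alpha\}^\infty$. Moreover:

> (T) Each term of a non-root node either occurs in the parent or is a null that occurs only in the subtree of that node.

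In particular, a term that occurs in two trees occurs in both roots. A homomorphism $I\to I'$ extends to a map between the chases that preserves facts and sends nulls to nulls.

**Certain Answers.** A *plain query* is a finite set of target atoms, read existentially. A *list query* also has conditions $z\in L_z$ on some variables, where each $L_z$ is an explicitly given set of constants. Its matches must obey these conditions. A query is *certain* on $I$ if it holds in every solution for $I$. We use the following standard properties of the chase [9, 14].

**Fact 1.** *The instance $\mathrm{chase}_{\mathcal M}(I)$ is a universal solution for $I$. A plain or list query is certain on $I$ if and only if it has a match in one, equivalently every, universal solution. The mapping $\mathcal M$ logically implies $(K,B)$ if and only if $B$ is certain on $K$.*

Two mappings are *CQ-equivalent* [10] if the same plain queries are certain on every source instance. By Fact 1, CQ-equivalent GLAV mappings are logically equivalent.

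**Exact Learning.** Let $\mathcal G$ be the unknown *goal* mapping and let $n$ be its size. The learner may ask whether a query is certain for $\mathcal G$ on a source instance of its choice. It may also submit a mapping in an *equivalence query*. The reply is "yes" if that mapping is CQ-equivalent to $\mathcal G$. Otherwise it is a *counterexample* $(I,q)$, where $q$ is a plain query that is certain on $I$ for exactly one of the two mappings.

As in [1, 8], a learner is *efficient* if, at every moment, the time used is polynomial in $n$ and the size of the largest counterexample so far. The learner pays for writing a query, and the oracle answers in one step.

### 2.1 Earlier Work on Learning Schema Mappings

Ten Cate, Dalmau, and Kolaitis [6] proved that GAV mappings are efficiently learnable with labeling and equivalence queries, and that labeling queries alone do not suffice. GAVLearn [8] adds the step of replacing a constraint by its generalization, which keeps the hypothesis no larger than the goal. A polynomial-time PAC algorithm with membership queries is given in [7]. Ten Cate and Dalmau [5] learn c-acyclic LAV mappings over a fixed source schema from membership queries alone.

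From [6, 8] we take direct products, the minimization of bodies, and the idea of charging each learned constraint to a different part of the goal. The outer loop goes back to Angluin, Frazier, and Pitt [2]. Cores and blocks of heads are familiar from [11, 13]. The new ingredients are the merge operation, its analysis in the presence of existential variables and inclusion dependencies, and the lower bound.

## 3 THE GLAVLEARN ALGORITHM

Until the end of the proof of Theorem 7, we assume that the learner knows the set $\Gamma$ of the goal, and that either $\Gamma=\emptyset$ or $\mathbf T$ is fixed. All chases and implications are taken with this $\Gamma$. A constraint is *sound* if $\mathcal G$ implies it. By Fact 1, soundness is tested with one plain query.

**Critical Constraints.** The *external* terms of an atom of a head are its constants and its shared variables. We use two moves on a constraint $(K,B)$.

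- A *substitution* replaces a variable throughout $B$ by another variable of $B$ or by an element of $\mathrm{adom}(K)$.
- A *contraction* replaces two distinct atoms $\beta,\beta'$ by one atom $\alpha$, whose terms are variables of $B$, new variables, or elements of $\mathrm{adom}(K)$. Each of $\beta,\beta'$ must have a match in $\{\alpha\}^\infty$ that fixes its external terms.

Contractions are used only when $\Gamma\ne\emptyset$. Then $\mathbf T$ is fixed, so there are polynomially many candidates, and the side condition has only finitely many cases up to renaming.

A move from $B$ to $B'$ comes with a match of $B$ in $B'^\infty$, so the new constraint implies the old one. For a contraction, this match fixes all shared variables. A sound constraint is *tight* if no move yields a sound constraint. The procedure Tighten applies moves that preserve soundness until none is left. It takes polynomial time: contractions reduce the number of atoms, and substitutions reduce the number of variables without adding atoms.

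A tight constraint $(K,B)$ is *critical* if $B$ is a single block and is not certain on any proper subinstance of $K$. If $(I,B)$ is tight, then so is $(I,B')$ for each block $B'$ of $B$. The procedure Prune goes once through the facts of $I$, deleting each one whose removal leaves $B'$ certain. Certain answers are monotone in the source instance, so the result is still tight, and it is critical.

**Lemma 2.** *Let $\mathcal H$ be a set of sound constraints, let $(K,B)$ be tight, and let $e$ be a match of $B$ in $\mathrm{chase}_{\mathcal H}(K)$. For each $\beta\in B$, choose a node carrying $e(\beta)$. Then $e$ sends distinct variables to distinct nulls, and the chosen nodes lie in pairwise different trees.*

*Proof.* Every head with a match in $\mathrm{chase}_{\mathcal H}(K)$ forms a sound constraint with $K$. If $e$ identified two variables, or sent one to a constant, some substitution would therefore be sound. This proves the first assertion. If $\Gamma=\emptyset$, the trees are single nodes, and the second assertion follows.

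Let $\Gamma\neq\emptyset$, and suppose that one tree contains the nodes of two atoms. Among all such pairs in this tree, choose $\beta,\beta'$ whose lowest common ancestor $v$ is deepest. By (T), a term of $e(\beta)$ that is absent from $v$ is a null confined to a subtree strictly below $v$. By the choice of $v$, that subtree contains the node of no atom other than $\beta$. Hence $e$ sends every external term of $\beta$ to a term of $v$. The same holds for $\beta'$.

Obtain $\alpha$ from the atom at $v$ by renaming each null $e(z)$ back to $z$ and using new variables for the other nulls. The subtree at $v$ shows that $\beta,\beta'$ can be contracted to $\alpha$. The resulting head has a match in $\mathrm{chase}_{\mathcal H}(K)$, which contradicts tightness. □

**Lemma 3.** *Suppose that a set $\mathcal H$ of sound constraints implies a critical constraint $(K,B)$. Then there are $(K',B')\in\mathcal H$, a homomorphism $g$ with $g(K')=K$, and a match of $B$ in $g(B'^\infty)$. Moreover, $|K|\le|K'|$, $|\mathrm{adom}(K)|\le|\mathrm{adom}(K')|$, and $|B|\le|B'|$.*

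*Proof.* Take a match of $B$ in $\mathrm{chase}_{\mathcal H}(K)$. Variables go to nulls and $B$ is a block, so the image lies in the forest $g(B'^\infty)$ of a single trigger. Then $B$ is certain for $\mathcal G$ on $g(K')\subseteq K$, and criticality gives $g(K')=K$. The forest has $|B'|$ trees, so Lemma 2 gives $|B|\le|B'|$. □

Applied to the constraints of $\mathcal G$, the lemma bounds all three quantities by $n$ for every critical constraint.

We next define a measure of progress. If $\Gamma=\emptyset$, let $\nu(B)=|B|$. Otherwise, a *consequence* of $\beta\in B$ is an atom, built from external terms of $\beta$ and new variables, that has a match in $\{\beta\}^\infty$ fixing those external terms. Consequences are counted up to renaming of the new variables, and $\nu(B)$ is the sum over $\beta\in B$ of the number of consequences of $\beta$. In both cases each atom contributes between $1$ and a constant $c$. Put

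$$\mathrm{rank}(K,B)=(cn+1)\,|\mathrm{adom}(K)|+\nu(B).$$

Critical constraints have rank $O(n^2)$. The rank is used only in the analysis.

**Lemma 4.** *If $C$ and $C'$ are critical and $C'$ implies $C$, then $\mathrm{rank}(C)\le\mathrm{rank}(C')$. If the ranks are equal, then $C$ implies $C'$.*

*Proof.* Let $C=(K,B)$ and $C'=(K',B')$, and take $g$ and a match $e$ from Lemma 3. If $g$ is not injective, then $|\mathrm{adom}(K)|<|\mathrm{adom}(K')|$, and the rank inequality is strict because $\nu(B)\le cn$. Otherwise $g$ is an isomorphism, and we may take it to be the identity.

If $\Gamma=\emptyset$, then $e$ embeds $B$ in $B'$, and it is an isomorphism when $|B|=|B'|$.

Let $\Gamma\ne\emptyset$. For $\beta\in B$, let $\rho(\beta)\in B'$ be the root of a tree containing $e(\beta)$. By Lemma 2, both $e$ and $\rho$ are injective. By (T), $e$ sends external terms of $\beta$ to external terms of $\rho(\beta)$. Thus $e$ turns distinct consequences of $\beta$ into distinct consequences of $\rho(\beta)$, and $\nu(B)\le\nu(B')$.

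If equality holds, then $\rho$ is onto and every consequence of $\rho(\beta)$ arises in this way. One such consequence is $\rho(\beta)$ itself, with its unshared variables regarded as new. So $\rho(\beta)$ has a match in $\{\beta\}^\infty$ that agrees with $e^{-1}$ on its external terms. These matches combine into a match of $B'$ in $B^\infty$. □

**Merging Two Constraints.** A critical constraint is *atomic* if its head has one atom, and *compound* otherwise. In each compound constraint we *mark* one shared variable. Let $C_1=(K_1,B_1)$ and $C_2=(K_2,B_2)$ be critical, and let $P=K_1\times K_2$. The procedure $\mathrm{Merge}(C_1,C_2)$ fails if one is atomic and the other is compound.

*Atomic case.* The procedure fails unless the two head atoms have the same relation, have constants in the same positions, and agree in the other positions after a renaming of variables. Form the atom $\beta$ by pairing corresponding constants. If $\beta$ is certain on $P$, return $\mathrm{Prune}(P,\{\beta\})$. Otherwise fail.

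*Compound case.* Rename the variables of $B_1$ and $B_2$ apart, and then identify the two marked variables, calling the result $y$. For $t=1,2$, replace **each occurrence** of a constant $a$ in $B_t$ by its own new variable, restricted to the list

$$\{p\in\mathrm{adom}(P):\mathrm{pr}_t(p)=a\}.$$

The union of the two resulting sets of atoms is the *join query*. Fail if it is not certain on $P$.

Otherwise, replace the listed variables one at a time by members of their lists, keeping the query certain. Fact 1 guarantees that this is possible. The result is a sound constraint $(P,B_0)$. Tighten it, following $y$ through the substitutions. Keep the block containing $y$, prune, and return the result with $y$ marked. Lemma 5 shows that this is well defined.

To analyze Merge, we record where in the goal a critical constraint $(K,B)$ may come from. Let $C^*=(K^*,B^*)$ range over the GLAV constraints of $\mathcal G$.

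- If $B=\{\beta\}$, an *origin* is a pair $(C^*,\gamma)$ with $\gamma\in B^{*\infty}$ such that, for some $g:K^*\to K$, the atoms $g(\gamma)$ and $\beta$ differ only by a renaming of variables. We take $\gamma$ up to renaming of variables.
- If $B$ has marked variable $y$, an *origin* is a pair $(C^*,y^*)$, with $y^*$ a variable of $B^*$, such that for some $g:K^*\to K$ a match of $B$ in $g(B^{*\infty})$ sends $y$ to $y^*$.

By Lemmas 2 and 3 and property (T), every critical constraint has an origin. There are $O(n)$ possible origins in total. This is clear if $\Gamma=\emptyset$. For fixed $\mathbf T$, a tree uses only the constants of its root, so it contains a bounded number of atoms up to renaming.

**Lemma 5.** *Let $C_1$ and $C_2$ be critical.*

1. *If they have a common origin, then $\mathrm{Merge}(C_1,C_2)$ succeeds.*
2. *If it succeeds, its result $C$ is critical and implies both $C_1$ and $C_2$, and every origin of $C$ is an origin of $C_1$.*

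*Proof.* Consider first the atomic case. Let $g_1,g_2$ witness a common origin $(C^*,\gamma)$. Then $(g_1,g_2)(\gamma)$ is $\beta$ up to renaming, so $\beta$ is certain on $P$. This proves (1). A sound substitution in $(P,\{\beta\})$ would project to one in $C_1$. Hence $(P,\{\beta\})$ is tight and $C$ is critical. The rest of (2) follows by composing with the projections.

Now consider the compound case. For (1), let the common origin be witnessed by $g_t:K^*\to K_t$ and matches $e_t$ of $B_t$ in $g_t(B^{*\infty})$. By Lemma 2, each $e_t$ sends variables to variables. Let $g=(g_1,g_2)$. For every $\beta\in B_t$, choose $\beta^*\in B^{*\infty}$ with $g_t(\beta^*)=e_t(\beta)$.

Send each original variable $z$ of $B_t$ to $e_t(z)$. This is consistent at $y$. Send the listed variable in position $i$ of $\beta$ to the $i$-th term of $g(\beta^*)$. That term projects under $\mathrm{pr}_t$ to the $i$-th term of $\beta$, so it belongs to the list. The copy of $\beta$ is thereby sent to $g(\beta^*)$. We have matched the join query in $g(B^{*\infty})$, so it is certain on $P$.

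For (2), consider any stage $(P,B')$ of the tightening. Composing the matches that accompany the moves gives a match $f$ of $B_0$ in $B'^\infty$. Then $\mathrm{pr}_t\circ f$ is a match of $B_t$ in $\mathrm{pr}_t(B'^\infty)$, which is the forest of a trigger on $K_t$ of the sound constraint $(P,B')$. By Lemma 2 and (T), $f$ sends each shared variable of $B_t$ to a shared variable of $B'$.

In particular, $y$ remains a shared variable throughout, and contractions do not move it. Each $B_t$ is connected, and both contain $y$. Hence the roots of the trees containing $f(B_0)$ all lie in the block $B$ that Merge keeps, and $f$ is a match of $B_0$ in $B^\infty$. The result $C=(K,B)$ is critical and compound. The triggers $\mathrm{pr}_t:K\to K_t$ show that it implies $C_1$ and $C_2$.

Finally, let $g:K^*\to K$ and a match $e$ witness an origin of $C$. Extend $e$ to $B^\infty$. Then $\mathrm{pr}_1\circ g$ and $\mathrm{pr}_1\circ e\circ f$ witness the same origin for $C_1$. □

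The algorithm is shown in Figure 1. It never evaluates its own hypothesis, and it does not need to know $n$.

```
1: H ← empty list
2: while the equivalence query (H, Γ) returns a counterexample (I, q) do
3:     (I, B) ← Tighten(I, q)
4:     for each block B' of B do
5:         C ← Prune(I, B'); if C is compound, mark a shared variable
6:         if Merge(C1, C) succeeds for some C1 in H then
7:             replace one such C1 by Merge(C1, C)
8:         else append C to H
9: return (H, Γ)
```

**Figure 1: Algorithm GLAVLearn**

**Example 6.** Let the goal be $R(u,v,w)\to\exists y\,(A(y,u)\wedge A(y,v)\wedge A(y,w))$. The constraints

$$(\{R(a,a,b)\},\{A(y,a),A(y,b)\}),\qquad(\{R(c,d,d)\},\{A(y,c),A(y,d)\})$$

are critical. The product of their bodies is $\{R(ac,ad,bd)\}$. The join query consists of $A(y,z_1),\dots,A(y,z_4)$, with lists $\{ac,ad\}$, $\{bd\}$, $\{ac\}$, and $\{ad,bd\}$. If $z_1$ or $z_4$ is set to $ad$, Merge returns the goal. Otherwise it returns $R(u,v,w)\to\exists y\,(A(y,u)\wedge A(y,w))$, which still implies both inputs. □

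**Theorem 7.**

1. *GLAV mappings are efficiently exactly learnable with list queries and equivalence queries, by one deterministic algorithm for all schemas. It asks $O(n^3)$ equivalence queries. If the goal is LAV, then so is every hypothesis.*
2. *For every fixed target schema, mappings consisting of GLAV constraints and unknown target inclusion dependencies are efficiently exactly learnable with the same queries, up to CQ-equivalence.*

*Proof.* We first continue to assume that $\Gamma$ is known.

**Claim 8.** *The members of $\mathcal H$ are critical, and their sets of origins are pairwise disjoint. Hence $\mathcal H$ has $O(n)$ members.*

We argue by induction. The members are sound, so every counterexample $(I,q)$ is a sound constraint that $\mathcal H$ does not imply. Line 5 therefore produces critical constraints. By Lemma 5(2), Line 7 preserves criticality and can only shrink the set of origins of a member. By Lemma 5(1), a constraint appended in Line 8 shares no origin with an existing member. This proves the claim.

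**Claim 9.** *Every iteration of the while loop increases the sum of the ranks of the members of $\mathcal H$.*

Appending increases the sum. By Lemmas 4 and 5, a replacement either increases it or exchanges a constraint for an equivalent one. If the sum were unchanged, $\mathcal H$ would thus be unchanged up to logical equivalence. But after the iteration, $\mathcal H$ implies $(I,B')$ for every block $B'$, and hence implies the counterexample. This proves the claim.

The sum of the ranks is $O(n^3)$, which bounds the number of iterations. Each iteration handles only the counterexample, critical constraints, and products of two critical bodies, so it takes polynomial time. If every body of the goal has one atom, then by Lemma 3 so does every critical body. This proves (1), and also (2) for known $\Gamma$.

Over a fixed $\mathbf T$ there are only finitely many sets of inclusion dependencies, up to renaming. Run one copy of the algorithm for each set, interleaving the copies step by step and discarding any copy that cannot continue. Stop as soon as an equivalence query is answered "yes", and return that hypothesis. The total time is within a constant factor of the time used by the copy with the correct set. □

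**Additional Properties of GLAVLearn.** We now return to the oracles of [8]. A labeling query on $I$ returns a finite universal solution for $I$, chosen by the oracle. A failed equivalence query returns a source instance on which the hypothesis and the goal have different universal solutions.

**Corollary 10.** *GLAV mappings are exactly learnable with $O(n^3)$ equivalence queries and $O(n^3(m+n^2))$ labeling queries, where $m$ bounds the number of facts in a counterexample. Each queried instance has at most $\max(m,n^2)$ facts. With an NP oracle, the time is polynomial in $n$ and the sizes of the largest counterexample and label.*

*Proof.* Let $I$ be a counterexample and $J$ its label. Since $\mathcal H$ is sound, $\mathrm{chase}_{\mathcal H}(I)$ has a match in $J$. Hence $J$ has no match in $\mathrm{chase}_{\mathcal H}(I)$, and $(I,J)$ is a counterexample in our sense. By Fact 1, all list queries on one source instance can be answered from its label by the NP oracle.

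In Line 4, process just one block $B'$ for which $\mathcal H$ does not imply $(I,B')$. This implication problem is in NP, since a match uses at most $|B'|$ triggers. The hypothesis still becomes strictly stronger, so Claim 9 remains valid. An iteration needs labels for $I$, for at most $m$ subinstances of $I$, for $O(n)$ products, and for at most $n^2$ subinstances of one product. □

For a LAV goal, the chase of $I$ and its core have at most $n|I|$ facts. With either kind of label, the dependence on label size disappears.

As in [8], equivalence queries can also be replaced by a given set of examples.

**Corollary 11.** *Given a finite set $E$ of universal examples $(I,J)$ for a GLAV goal, and access to list queries, one can compute in time polynomial in $n$ and the size of $E$ a sound GLAV mapping with $O(n^2)$ atoms for which all examples in $E$ are universal.*

*Proof.* Run Lines 3–8 once on each $(I,J)\in E$ with $J\neq\emptyset$. The proof of Claim 8 uses only that these pairs are sound, so it gives the size bound together with Lemma 3. The output $\mathcal H$ is sound, so each $J$ is a solution for $I$. Each $J$ also has a match in $\mathrm{chase}_{\mathcal H}(I)$, so it is universal. □

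The output size does not depend on $E$. Thus the procedure is an Occam algorithm in the sense of [3], with access to list queries.

## 4 A LOWER BOUND FOR PLAIN QUERIES

By Fact 1, a plain query asks whether the goal implies a given GLAV constraint. Learning with plain queries is therefore *learning from entailment* [12]. The next theorem allows the learner unlimited computation.

**Theorem 12.** *There are fixed schemas with the following property. Consider a deterministic exact learner for GLAV mappings that asks unions of plain queries and equivalence queries, and whose hypotheses are GLAV mappings. For every $\ell\ge9$, there is a goal of size $O(\ell^2)$ on which the queries and output of the learner reach total size $2^\ell$, while all counterexamples received up to then have size $O(\ell^4)$.*

**The Goal Mappings.** The source schema has unary relations $L,D,Q_0,Q_1,Q_2$ and a binary relation $N$. The target schema has binary relations $S_0,S_1,F$ and a ternary relation $E$. We think of $L$ as an alphabet, of $D$ as a set of wildcard letters, and of $Q_0,Q_1,Q_2$ as states of an automaton.

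There is one mapping $\mathcal G_\pi$ for each permutation $\pi$ of $\{1,\dots,\ell\}$. It has three parts. The first two consist of a fixed number of GAV constraints and do not depend on $\pi$.

(a) Call a source instance *clean* if $L,Q_0,Q_1,Q_2$ are pairwise disjoint. If two of them intersect, the first part derives all target facts over their union $L\cup Q_0\cup Q_1\cup Q_2$.

(b) The second part derives $E(s,a,s')$ from $Q_i(s)$, $L(a)$, and $Q_j(s')$ in each of the following cases:

- $D(a)$ holds;
- $(i,j)$ is $(0,0)$, $(2,2)$, or $(2,0)$;
- $(i,j)=(0,1)$ and $N(a,s')$ holds;
- $(i,j)=(1,1)$ and $s=s'$;
- $(i,j)=(1,2)$ and $N(a,s)$ holds.

A word is *readable* if these transitions spell it along a walk from $Q_0$ to $Q_2$. In a clean instance, the two endpoints of such a walk can be replaced by any elements of $Q_0$ and $Q_2$.

(c) The third part is one constraint. Its body is

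$$I_0=\{Q_0(c_0),Q_2(c_2),L(d),D(d)\}\cup\{L(x_{ji}),Q_1(s_{ji}),N(x_{ji},s_{ji}):1\le i,j\le\ell\}.$$

A *branch* with tag $t$ from $y$ to $y'$, spelling $a_1\cdots a_\ell$, consists of atoms

$$S_t(y,p_0),\ E(p_0,a_1,p_1),\ \dots,\ E(p_{\ell-1},a_\ell,p_\ell),\ F(p_\ell,y').$$

The head has *junction* variables $y_0,\dots,y_\ell$ and $\ell$ *segments*. Segment $j$ has two branches from $y_{j-1}$ to $y_j$, each with its own new variables $p_0,\dots,p_\ell$. The branch with tag $0$ spells $x_{j1}\cdots x_{j\ell}$, and the branch with tag $1$ spells $x_{j\pi(1)}\cdots x_{j\pi(\ell)}$. The segment also contains $S_0(y_{j-1},c_0)$, $S_1(y_{j-1},c_0)$, and $F(c_2,y_j)$.

One branch alone says nothing about $\pi$. The automaton supplies a substitute for any branch whose letters are repeated or left unspecified. So a query can detect $\pi$ only by spelling out both branches of a segment.

*Proof of Theorem 12.* We use two claims, which are proved in the Appendix.

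**Claim 13.** *For every source instance $I$, a plain query with $k$ atoms is certain on $I$ either for all the mappings $\mathcal G_\pi$ or for at most $k^2$ of them.*

**Claim 14.** *For every GLAV mapping $\mathcal H$ of size less than $2^\ell$, there is a pair $(I,q)$ of size $O(\ell^4)$ that is a counterexample to $\mathcal H$ for all but at most one of the goals $\mathcal G_\pi$.*

Consider the following adversary. It answers "yes" to a union of plain queries if some disjunct is certain for all $\mathcal G_\pi$, and "no" otherwise. A union is certain exactly when one of its disjuncts is, because a universal solution exists. By Claim 13, the answer to a union of size $k$ is therefore wrong for at most $k^2$ permutations. Equivalence queries are answered by Claim 14, and the output of the learner is treated as one more equivalence query.

As long as the total size is below $2^\ell$, fewer than $4^\ell$ permutations have been contradicted. For $\ell\ge9$ we have $\ell!>4^\ell$, so some $\mathcal G_\pi$ agrees with all the answers. Every hypothesis offered so far is wrong for this goal. A correct learner therefore cannot have stopped. □

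## 5 OTHER RELATED WORK

Khardon [15] learns function-free Horn theories at a cost exponential in the number of variables. These theories allow recursion but have no existential quantifiers.

Konev, Lutz, Ozaki, and Wolter [17] learn DL-Lite ontologies with tree-shaped existential right-hand sides from entailment, and prove a superpolynomial lower bound for $\mathcal{EL}$. Their algorithm also strengthens right-hand sides by merging variables. Their lower bound, like ours, uses an exponential supply of uninformative counterexamples. Learning ontologies from certain answers is studied in [18]. These logics have unary and binary relations and do not subsume GLAV constraints. Our contraction move is a variant of the rewriting and unification steps used for query answering in DL-Lite [4].

Hidden query extraction [16, 19] recovers SQL queries by running an application on modified databases. It covers many SQL features that we do not consider, but it does not address mappings with existential quantifiers.

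## 6 CONCLUDING REMARKS

With equivalence queries and a black box that answers list queries, efficient exact learning extends from GAV mappings to all GLAV mappings. Over a fixed target schema, it extends further to target inclusion dependencies. With plain queries and GLAV hypotheses, deterministic efficient learning is impossible.

Several questions are not settled here. Corollary 10 uses an NP oracle, and we do not know whether it can be removed when all labels are cores. Our treatment of unknown inclusion dependencies relies on the target schema being fixed. Target keys and second-order tgds are outside the scope of our results. Finally, GLAVLearn has not been implemented, and an experimental study like that of [8] remains to be done.

## APPENDIX: PROOFS

Write $U_\pi(I)$ for the chase of $I$ under $\mathcal G_\pi$. Triggers of $\mathcal G_\pi$ below are triggers of constraint (c).

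**Proof of Claim 13.** If $I$ is not clean, then $U_\pi(I)$ retracts onto the complete instance of part (a), so the answer does not depend on $\pi$. The answer is also independent of $\pi$ if $I$ has no trigger. Assume therefore that $I$ is clean and has a trigger, and fix $d_0\in L\cap D$. Assume also that the query $q$ has a match in some $U_\pi(I)$.

If a variable of $q$ takes the same constant value under all matches in all the instances $U_\pi(I)$, substitute that constant for it. This changes none of the answers and adds no atoms. So we may assume that there is no such variable.

Divide the target positions into three sorts. The first position of $S_t$ and the second of $F$ are *junction* positions. The middle position of $E$ is the *letter* position. All others are *state* positions. Since $I$ is clean, different sorts hold disjoint sets of values in $U_\pi(I)$. Hence each term of $q$ has a single sort.

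A *component* of $q$ is a connected component of its state terms, where the two states of an $E$-atom are adjacent. Every match sends a component either entirely to constants or into the nulls of a single branch. Call a component $Z$ *rigid* if $q$ contains a branch with states in $Z$ whose letters are constants forming an unreadable word. Fix such a word $w(Z)$.

Every match sends a rigid component into a branch of nulls spelling $w(Z)$. Since $Z$ is connected and the branch is a directed path, $q$ alone determines the position of each state term of $Z$ on that branch. A letter variable in an $E$-atom of $Z$ would thus have the same constant value under all matches. By our assumption, rigid components have no letter variables.

The word $w(Z)$ has no repeated letter. Indeed, each of its letters $a$ is a value of some $x_{ji}$ under a trigger, so $N(a,s)$ holds for some $s\in Q_1$. If $a$ occurred twice, the automaton could enter $s$ at one occurrence and leave for $Q_2$ at the next.

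Let $\Pi$ be the set of permutations $\pi$ for which there are rigid components $Z,Z'$ with $w(Z')_i=w(Z)_{\pi(i)}$ for all $i$. Each pair determines at most one permutation, so $|\Pi|\le k^2$. It remains to show that a match $h$ of $q$ in $U_\pi(I)$ with $\pi\notin\Pi$ yields a match in $U_{\pi'}(I)$ for every $\pi'$.

Since $\pi\notin\Pi$, at most one branch in each segment of each trigger $\tau$ receives rigid components under $h$. Permute the values of the pairs $(x_{ji},s_{ji})$ within each segment so that this branch, if present, spells the same word under $\pi'$. This gives a trigger $\tau'$ that agrees with $\tau$ on $c_0$ and $c_2$. Define a new map on the terms of $q$ as follows.

- Send all letter variables to $d_0$.
- Move junction variables and rigid components from their places in $\tau$ to the corresponding places in $\tau'$.
- Keep the values of components that $h$ sends to constants.

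The atoms of these components are preserved, because $d_0$ labels a transition between any two constant states. There remains each non-rigid component $Z$ that $h$ sends into a branch of nulls of some trigger $\tau$. Let $w$ be the word of that branch.

Suppose first that $q$ has a branch with states in $Z$ and only constant letters. Its word is $w$, so $w$ is readable. Choose a walk spelling $w$ from $\tau(c_0)$ to $\tau(c_2)$. Send each term of $Z$ that $h$ places at position $i$ to the state at position $i$ of this walk. Each $E$-atom of $Z$ now carries either the appropriate letter of $w$ or $d_0$, so it is preserved.

Suppose instead that there is no such branch. Send a term of $Z$ to $\tau(c_0)$ if it is reachable from the state of an $S_0$- or $S_1$-atom by a directed path of $E$-atoms with constant letters. Send the other terms to $\tau(c_2)$. The state of an $F$-atom is not reachable: the match $h$ would force such a path to have length $\ell$, making it a branch. An $E$-atom from a reachable term to an unreachable one has a variable letter, which is now $d_0$. Transitions of types $(0,0)$, $(2,2)$, and $(2,0)$ allow every letter. So all $E$-atoms of $Z$ are preserved.

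In both cases, the states of $S_t$-atoms go to $\tau'(c_0)$ and the states of $F$-atoms go to $\tau'(c_2)$. These atoms are therefore sent to the three additional atoms of the same segment of $\tau'$. The new map is a match of $q$ in $U_{\pi'}(I)$. □

**Proof of Claim 14.** For $b\in\{0,1\}^\ell$, let $q_b$ be a chain of $\ell$ branches through variables $y_0,\dots,y_\ell$. Its $j$-th branch has tag $b_j$, has new state variables, and spells the constants $x_{j1}\cdots x_{j\ell}$ of $I_0$. The query $q_b$ is certain on $I_0$ for every $\mathcal G_\pi$: use a trigger that suitably permutes the pairs $(x_{ji},s_{ji})$ in the segments with $b_j=1$.

In $I_0$, a readable word without $d$ must repeat a letter, since its walk must enter and leave some state $s_{ji}$. The words in $q_b$ are thus unreadable. Consequently:

> (∗) Every match of $q_b$ in $U_\pi(I_0)$ sends all variables to nulls.

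If some $q_b$ is not certain on $I_0$ for $\mathcal H$, return $(I_0,q_b)$. If some match of some $q_b$ in $\mathrm{chase}_{\mathcal H}(I_0)$ sends a variable $z$ to a constant $a$, return $(I_0,q_b[z:=a])$. By the above, either pair is a counterexample for every $\pi$.

Otherwise, each $q_b$ has a match that sends variables to nulls and so lies within a single trigger of $\mathcal H$. The constraints of $\mathcal H$ have fewer than $2^\ell$ existential variables in total. Hence, for some $b\neq b'$, the two matches use the same constraint and send $y_0$ to copies of the same variable.

Form the join query of $q_b$ and $q_{b'}$ over $I_0\times I_0$, with $y_0$ marked. The construction in the proof of Lemma 5(1) applies to these two matches, and shows that the join query has a match in $\mathrm{chase}_{\mathcal H}(I_0\times I_0)$. Replace the listed variables by their values under this match. The result is a plain query $q$ that is certain on $I_0\times I_0$ for $\mathcal H$. Return $(I_0\times I_0,q)$, which has size $O(\ell^4)$.

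Suppose that $q$ has a match in $U_\pi(I_0\times I_0)$. Projecting gives matches of $q_b$ and $q_{b'}$ in $U_\pi(I_0)$, so by (∗) all variables of $q$ go to nulls. Since $q$ is a single block, its image lies in one trigger. Both chains have $\ell$ branches, so the $j$-th branch of each lies in segment $j$.

Choose $j$ with $b_j\ne b'_j$. Then $q$ prescribes the words $w$ and $w'$ on the branches of segment $j$ with tags $0$ and $1$, and these must satisfy $w'_i=w_{\pi(i)}$ for all $i$. The letters of $w$ are distinct, because they are distinct in one coordinate. Hence at most one permutation $\pi$ makes $q$ certain. □
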